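# Exact Blow-up Exponents for Learning to Stabilize Fully Actuated Linear Systems, with Known and Unknown Input Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of an unstable linear system grows while a controller is being learned from a single trajectory. We determine the exact exponential rate of this blow-up in the dimension $d$, for fully actuated systems with Gaussian noise and every compactly supported limiting eigenvalue distribution $\mu$. The rate is the worst case over state matrices that are similar, with condition number at most $\kappa$, to an $\eta$-perturbation of a normal matrix with this spectrum. We let $d\to\infty$, then $\kappa\to\infty$, then $\eta\to0$.

If the input matrix is known, the rate is the infimum of $(\deg p)^{-1}\int\log^+|p|\,d\mu$ over monic polynomials $p$. It is attained by weighted certainty equivalence with probing noise, without knowledge of $\mu$. If the input matrix is an unknown well-conditioned $d\times2d$ matrix, the rate is $\log^+\rho$, where $\rho$ is the spectral radius. This holds however small the positive fraction of unstable modes, and open-loop exploration attains it. Both lower bounds apply to all randomized adaptive policies.

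## 1 Introduction

Regret guarantees for the linear quadratic regulator often start from a known stabilizing controller (Cohen et al., 2019; Simchowitz and Foster, 2020). Treven et al. (2020) replace this assumption by an exploration phase on the same trajectory. The state can grow exponentially during that phase, so they propose feedback heuristics to contain it. They analyze such feedback when the input matrix $B$ is known and has full row rank, under the assumption that the state stays bounded.

This leaves two questions. How much of the blow-up can feedback remove, for a system with given eigenvalues? And is knowing $B$ only a technical convenience? Exponential growth in $d$ is unavoidable in the worst case (Chen and Hazan, 2021), but the bounds reviewed below do not determine its exponent.

**Contributions** We answer both questions for fully actuated systems in high dimension, in the minimax sense of Section 2. Let $\mu$ be the limiting eigenvalue distribution of the state matrix and $\rho$ its spectral radius.

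- **Known $B$ (Theorem 1).** The blow-up exponent is
$$\mathcal H(\mu)=\inf_{p\text{ monic}}\ \frac1{\deg p}\int\log^+|p|\,d\mu .\tag{1}$$
It is invariant under translation of the spectrum and can vanish even if every mode is unstable.
- **Unknown $B$, with $2d$ inputs (Theorem 2).** The exponent is $\log^+\rho$. Stable modes cost as much as unstable ones, and feedback during exploration cannot improve the exponent.

The lower bounds use a small perturbation of the given spectrum and a similarity transformation whose condition number is large but independent of $d$.

### 1.1 Related Work

**Blow-up on a Single Trajectory** Chen and Hazan (2021) prove a $2^{\Omega(d)}$ lower bound with $B=I$ and a Gaussian state matrix. Chen et al. (2021) obtain gain $2^{O(d\log d)}$ for fully actuated systems with bounded parameters. For $k$ unstable modes, Hu et al. (2022) and Zhang et al. (2024) obtain $2^{\widetilde O(k)}$ under eigenvalue gap assumptions, with constants that depend on the instance. Tsiamis et al. (2022) study the different obstacle of under-actuation.

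**Krylov Methods** Arnoldi's iteration minimizes over monic polynomials (Greenbaum and Trefethen, 1994). After a number of steps proportional to $d$, Krylov methods are described by potential theory with an upper constraint on the measure (Rakhmanov, 1996; Beckermann and Kuijlaars, 2001). These ideas motivate (1). General adaptive algorithms can be reduced to Krylov methods for $O(\sqrt d)$ steps (Chewi et al., 2023; Dereziński et al., 2026). We need almost $d$ steps and argue differently. Like Braverman et al. (2020), we reveal Gaussian matrices one query at a time.

**Control without Identification** Our algorithm for unknown $B$ uses data-driven synthesis (De Persis and Tesi, 2020; van Waarde et al., 2020; Xue and Matni, 2021). It implements the controller by System Level Synthesis (SLS; Matni et al., 2017; Wang et al., 2019).

## 2 Problem Statement and Background

Consider the system

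$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=0,$$

with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^{2d}$ and i.i.d. noise $w_t\sim\mathcal N(0,I)$. A policy chooses $u_t$ from the past and from private randomness. Its *peak* is

$$\mathcal P=\sup_{t\ge1}\frac{\|x_t\|}{1+\log t}.$$

The denominator only accounts for the unbounded noise. We write w.h.p. for probability tending to one as $d\to\infty$.

Let $\mu$ be a compactly supported probability measure on $\mathbb C$, and let $\rho=\max\{|z|:z\in\operatorname{supp}\mu\}$. For $d$ in an infinite set, let $N_d$ be a real normal $d\times d$ matrix with eigenvalues in $\operatorname{supp}\mu$. Assume that the empirical eigenvalue distribution of $N_d$ converges weakly to $\mu$. Define the classes of real matrices

$$\mathcal A_d(\kappa,\eta)=\{S^{-1}(N_d+\Delta)S:\ \|S\|\|S^{-1}\|\le\kappa,\ \|\Delta\|\le\eta\},$$
$$\mathcal B_d(\kappa)=\{B\in\mathbb R^{d\times2d}:\ \kappa^{-1}\le\sigma_d(B)\le\sigma_1(B)\le\kappa\}.$$

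If such a system is known, the gain $-B^+A$ is bounded uniformly in $d$ and gives $x_t=w_t$. Any exponential blow-up is therefore due to learning.

Call $c\ge0$ *achievable* for $(\kappa,\eta)$ if some sequence of policies has $\mathcal P\le e^{cd}$ w.h.p., uniformly over $\mathcal A_d(\kappa,\eta)\times\mathcal B_d(\kappa)$. The policies may know $N_d$, $\kappa$ and $\eta$. The *blow-up exponent* is the monotone limit

$$\lim_{\eta\to0}\ \lim_{\kappa\to\infty}\ \inf\{c:\ c\text{ is achievable for }(\kappa,\eta)\}.$$

We denote it by $E_{\rm known}$ if the policies are told $B$, and by $E_{\rm unknown}$ otherwise.

### 2.1 Background on Potentials and Singular Values

For a measure $\nu$, let $U^\nu(z)=\int\log|z-\lambda|\,d\nu(\lambda)$. Appendix A proves the following dual form of (1).

**Lemma 1.** *We have $\mathcal H(\mu)=\max_{0\le\nu\le\mu}\inf_{z\in\mathbb C}U^\nu(z)$. Some maximizer is invariant under complex conjugation.*

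For a matrix $M$, let $\Lambda(M)=\sum_i\log^+\sigma_i(M)$. The number $e^{\Lambda(M)}$ is the largest norm of an exterior power of $M$. It therefore bounds every minor of $M$ in orthonormal bases, and $\Lambda(MM')\le\Lambda(M)+\Lambda(M')$.

## 3 Stabilization with a Known Input Matrix

### 3.1 Weighted certainty equivalence

After multiplying the inputs by $B^+$, we may take $B=I$. Algorithm 1 cancels the predicted dynamics and adds a probe. The probe is usually small relative to $h_t$, which measures the part of $x_t$ that earlier data do not explain. When $h_t$ approaches the noise level, the algorithm applies a large *kick*. This resembles the mixed controller of Treven et al. (2020), which destabilizes the system whenever the state is small.

> **Algorithm 1**
>
> 1. Set $T=\lceil d\log^2d\rceil$, $s_{\max}=d^{3+\lceil\sqrt d\rceil}$, $V_0=I$ and $\widehat A_0=0$. Draw i.i.d. $g_t\sim\mathcal N(0,I/d)$. Set $s_1=s_{\max}$ and play $u_0=s_1g_0$.
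> 2. For $t=1,\dots,T$:
>    - Compute $h_t=(s_t^2+x_t^\top V_{t-1}^{-1}x_t)^{1/2}$.
>    - If $h_t\ge d^4$, set $s_{t+1}=h_t/d$. Otherwise set $s_{t+1}=s_{\max}$ (a kick).
>    - Play $u_t=-\widehat A_{t-1}x_t+s_{t+1}g_t$ and record $y_t=x_{t+1}-u_t$.
>    - Set $V_t=V_{t-1}+x_tx_t^\top/s_t^2$ and $\widehat A_t=\big(\sum_{j=1}^ty_jx_j^\top/s_j^2\big)V_t^{-1}$.
> 3. For $t>T$, play $u_t=-\widehat A_Tx_t$.

The algorithm uses no polynomial, yet it competes with every fixed one. The guarantee needs no diagonalizability.

**Proposition 1.** *Fix $\vartheta$ and a monic polynomial $p$ of degree $\ell$ with $p(0)=0$. Uniformly over $\|A\|\le\vartheta$, w.h.p. Algorithm 1 gives $\|\widehat A_T-A\|\le1/2$ and*

$$\log\mathcal P\le\Lambda(p(A))/\ell+o(d).$$

The proof is in Appendix B. It shows that the closed loop runs Arnoldi's iteration on an augmented matrix, up to a small perturbation and a low-rank one.

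### 3.2 A matching lower bound

**Proposition 2.** *For all $\varepsilon,\eta>0$ there is $\kappa$ with the following property. For any input matrices $B_d$ and any policies, which may know $B_d$, there are $A_d\in\mathcal A_d(\kappa,\eta)$ such that w.h.p.*

$$\max_{t\le d}\|x_t\|\ge e^{(\mathcal H(\mu)-\varepsilon)d}.$$

Appendix C gives the proof. The similarity transformation hides a low-rank amplifier, which punishes inputs outside the span of past states. This forces that span to be almost invariant. We then show that the total growth is at least a regularized determinant, which Lemma 1 bounds from below.

**Main Result** Together, the two propositions determine the exponent.

**Theorem 1.** *In the setting of Section 2, $E_{\rm known}=\mathcal H(\mu)$.*

*Proof.* Proposition 2 gives the lower bound. For the upper bound, fix a monic $p$ of degree $\ell$, let $\eta\le1$, and let $A=S^{-1}(N_d+\Delta)S$. Since $\|p(N_d+\Delta)-p(N_d)\|\le C_p\eta$,

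$$\Lambda(Ap(A)^j)\le d\log\kappa+\Lambda(N_d+\Delta)+j\big(\Lambda(p(N_d))+C_p\eta d\big).$$

Moreover, $\Lambda(p(N_d))/d\to\int\log^+|p|\,d\mu$. Apply Proposition 1 to $zp(z)^j$ with $j$ large. It follows that every $c>\ell^{-1}\int\log^+|p|\,d\mu+C_p\eta$ is achievable, for every $\kappa$. Let $\eta\to0$ and optimize over $p$. ∎

## 4 Stabilization with an Unknown Input Matrix

### 4.1 Open-loop exploration with pauses

Algorithm 2 explores for about $(1+\varepsilon)d$ steps, fewer than the $3d$ needed to identify $(A,B)$. It builds a controller by combining pieces of the recorded trajectory. Its inputs are $\varepsilon$ and a number $r>1$ above the spectral radius.

> **Algorithm 2**
>
> 1. Set $\ell=\lceil\sqrt d\rceil$, $T=\ell\lceil(1+\varepsilon)d/\ell\rceil$ and $s=e^{d^{3/4}}$. Split $\{0,\dots,T-1\}$ into blocks of length $\ell$.
> 2. For $t<T$, play $u_t=sr^{t+1}\bar u_t$. Here $\bar u_t=0$ in the last $\lceil d^{1/4}\rceil$ steps of each block, and $\bar u_t\sim\mathcal N(0,I)$ independently otherwise.
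> 3. With $\bar x_t=x_t/(sr^t)$, form $X=[\bar x_0\cdots\bar x_{T-1}]$, $X_+=[\bar x_1\cdots\bar x_T]$ and $U=[\bar u_0\cdots\bar u_{T-1}]$.
> 4. Find the solution of least Frobenius norm to
> $$XG_0=I,\qquad XG_j=X_+G_{j-1}\quad(0<j<2\ell),\qquad X_+G_{2\ell-1}=0.$$
> If there is none, take $G_j=0$. Set $\Phi^x_j=r^jXG_j$ and $\Phi^u_j=r^{j+1}UG_j$ for $j<2\ell$, and zero otherwise.
> 5. Set $\hat w_t=0$ for $t<T$. For $t\ge T$, set $\hat w_t=x_t-\sum_{j\ge1}\Phi^x_j\hat w_{t-j}$ and play $u_t=\sum_{j\ge0}\Phi^u_j\hat w_{t-j}$.

**Proposition 3.** *Fix $\kappa,\varepsilon,r_0>0$ and $r>\max(1,r_0)$. Uniformly over $B\in\mathcal B_d(\kappa)$ and over $A$ with $\|A^j\|\le\kappa r_0^j$ for all $j$, w.h.p. Algorithm 2 has $\mathcal P\le r^{(1+\varepsilon)d}e^{o(d)}$.*

The proof is in Appendix D.

### 4.2 Feedback cannot improve the exponent

**Proposition 4.** *Let $\rho>1$. For all $\varepsilon,\eta>0$ there is $\kappa$ with the following property. For any policies that are not told $B$, there are $(A_d,B_d)\in\mathcal A_d(\kappa,\eta)\times\mathcal B_d(\kappa)$ such that w.h.p.*

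$$\max_{t\le d}\|x_t\|\ge e^{(\log\rho-\varepsilon)d}.$$

In the hard instance of Appendix E, the other modes mask the effect of the input on the fastest ones. The mask lasts for almost $d$ steps, whether or not those other modes are stable.

**Theorem 2.** *In the setting of Section 2, $E_{\rm unknown}=\log^+\rho$.*

*Proof.* For the upper bound, use Proposition 3 with $r_0=\rho+\eta$. For the lower bound, use Proposition 4 if $\rho>1$. Otherwise there is nothing to prove. ∎

## 5 Examples

Taking $p(z)=z$ in (1) gives

$$E_{\rm known}\le\int\log^+|\lambda|\,d\mu(\lambda)\le E_{\rm unknown}.$$

The middle term is the entropy per dimension that governs stabilization at limited data rate (Nair and Evans, 2004). Table 1 shows that either inequality can be strict.

**Table 1:** Blow-up exponents.

| Eigenvalue distribution | Known $B$ | Unknown $B$ |
|---|---|---|
| Point mass at $a>1$ | $0$ | $\log a$ |
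| Arcsine law on $[a-2b,a+2b]$, with $a\ge1$, $b>0$ | $\log^+b$ | $\log(a+2b)$ |
| Uniform on the centered disk of radius $r>1$ | $\log r-\frac12+\frac1{2r^2}$ | $\log r$ |
| Fraction $\alpha>0$ uniform on the centered circle of radius $r>1$, the rest stable | $\alpha\log r$ | $\log r$ |

The upper bounds on $\mathcal H$ use $z-a$, Chebyshev polynomials, and $z$ for the last two rows. For the nonzero lower bounds, apply Lemma 1 with $\nu=\mu$ in the second row and with the unstable part of $\mu$ in the last two. The arcsine law has potential at least $\log b$, and the uniform law on a circle of radius $r$ has potential at least $\log r$.

The second row is the limiting spectrum of the tridiagonal matrix with diagonal $a$ and off-diagonal $b$. This is the form of the benchmark used by Treven et al. (2020).

## 6 Conclusions

For the fully actuated classes of Section 2, we computed the exponential cost of learning to stabilize for every eigenvalue distribution. Knowledge of $B$ lowers the exponent from $\log^+\rho$ to $\mathcal H(\mu)$.

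Our lower bounds choose $\kappa$ after $\eta$ and $\varepsilon$. They do not determine the exponent for a fixed small $\kappa$, for instance over symmetric matrices. That case, the $o(d)$ terms, and under-actuated systems are not settled here.

## References

Beckermann, B. and Kuijlaars, A. (2001). Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Chen, X., Ghai, U., Hazan, E., and Megretski, A. (2021). Robust online control with model misspecification. arXiv:2107.07732.

Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. *COLT*.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Cohen, A., Koren, T., and Mansour, Y. (2019). Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*.

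De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Trans. Autom. Control*, 65.

Dereziński, M., Epperly, E., and Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Greenbaum, A. and Trefethen, L. (1994). GMRES/CR and Arnoldi/Lanczos as matrix approximation problems. *SIAM J. Sci. Comput.*, 15.

Hu, Y., Wierman, A., and Qu, G. (2022). On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.

Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195.

Matni, N., Wang, Y.-S., and Anderson, J. (2017). Scalable system level synthesis for virtually localizable systems. *CDC*.

Nair, G. and Evans, R. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43.

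Rakhmanov, E. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187.

Simchowitz, M. and Foster, D. (2020). Naive exploration is optimal for online LQR. *ICML*.

Treven, L., Curi, S., Mutný, M., and Krause, A. (2020). Learning controllers for unstable linear quadratic regulators from a single trajectory. arXiv:2006.11022.

Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

van Waarde, H., Eising, J., Trentelman, H., and Camlibel, K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Autom. Control*, 65.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, Y.-S., Matni, N., and Doyle, J. (2019). A system-level approach to controller synthesis. *IEEE Trans. Autom. Control*, 64.

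Xue, A. and Matni, N. (2021). Data-driven system level synthesis. *L4DC*.

Zhang, Z., Nakahira, Y., and Qu, G. (2024). Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234.

## A Preliminaries

### A.1 Gaussian facts

We use three standard facts. For a matrix $Z$, write $\operatorname{vol}Z=\det(Z^*Z)^{1/2}$.

**(G1)** Suppose independent isotropic Gaussian rows are observed through linear functionals, each chosen from earlier observations. Given the observations, the components of the rows orthogonal to their observed functionals keep their original independent Gaussian laws.

**(G2)** Let $g$ have $O(d)$ independent centered Gaussian coordinates of variance $O(1/d)$. Fix a vector $v$ and a matrix $Z$ with $\|Z\|=O(1)$. By the Hanson–Wright inequality and the Gaussian tail bound, outside an event of probability $e^{-\Omega(\sqrt d)}$,

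$$g^*Zg=\mathbb E\,g^*Zg+o(1),\qquad|v^*g|\le o(1)\|v\|.$$

Expanding the square gives, with the same probability,

$$\|v+Zg\|^2\ge\tfrac12\|v\|^2+\mathbb E\|Zg\|^2-o(1).$$

We apply these bounds conditionally on the past, with a union bound over polynomially many uses.

**(G3)** Let $n\le n'=O(d)$. The singular values of an $n\times n'$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries lie w.h.p. between $(\sqrt{n'}-\sqrt n)/\sqrt d-o(1)$ and $(\sqrt{n'}+\sqrt n)/\sqrt d+o(1)$ (Vershynin, 2010, Corollary 5.35).

Both lower bounds use a random system that lies in the class w.h.p. Averaging then gives a deterministic system for each policy.

### A.2 Proof of Lemma 1

Let $\nu\le\mu$, and let $p$ have zeros $z_1,\dots,z_\ell$. Then

$$\inf U^\nu\le\frac1\ell\sum_iU^\nu(z_i)=\frac1\ell\int\log|p|\,d\nu\le\frac1\ell\int\log^+|p|\,d\mu.$$

For the converse, let $k_r(z,\lambda)=\log\max(|z-\lambda|,r)$. Let $\sigma$ range over probability measures on the disk $|z|\le\rho$. The minimax theorem for continuous bilinear functions on compact convex sets gives

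$$\max_{0\le\nu\le\mu}\min_{|z|\le\rho}\int k_r(z,\lambda)\,d\nu(\lambda)=\min_\sigma\int\Big(\int k_r(z,\lambda)\,d\sigma(z)\Big)^+d\mu(\lambda).$$

Every $\sigma$ is a weak limit of normalized zero-counting measures of polynomials, and $k_r\ge\log|z-\lambda|$. So the right side is at least $\mathcal H(\mu)$.

Let $\nu$ be a weak limit of maximizers as $r\to0$. Since $k_r$ is monotone in $r$, we have $\int k_r(z,\cdot)\,d\nu\ge\mathcal H(\mu)$ for all $r>0$ and $|z|\le\rho$. Monotone convergence gives $U^\nu\ge\mathcal H(\mu)$ on the disk. The bound extends to $\mathbb C$, because projecting $z$ onto the disk decreases each $|z-\lambda|$. Finally, average $\nu$ with its conjugate. ∎

### A.3 Rounding the spectrum

**Lemma 2.** *Let $0<\varepsilon<\mathcal H(\mu)/2$. There are arbitrarily small $\delta>0$ such that, for large $d$, the matrix $N_d$ is within $\delta$ of a matrix orthogonally similar to $D\oplus D'$. Here $D$ is real and normal, of size $m=\Omega(d)$. Its distinct eigenvalues $\zeta_k$ lie in $\delta(\mathbb Z+i\mathbb Z)$, and their multiplicities $m_k$ satisfy*

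$$\sum_jm_j\log\max(|\zeta_j-\zeta_k|,\delta^{10})\ge(\mathcal H(\mu)-\varepsilon)d\quad\text{for every }k.\tag{2}$$

*Proof.* Take $\nu$ from Lemma 1. Its potential is bounded below, so $\log|\lambda-\lambda'|$ is integrable under $\nu\otimes\nu$. Hence

$$\omega(r):=(\nu\otimes\nu)\{|\lambda-\lambda'|\le r\}=o(1/\log(1/r)).$$

Partition $\mathbb C$ into squares of side $\delta$ centered at the grid points $\zeta_k$, and let $\nu_k$ be their $\nu$-masses. For all but countably many $\delta$, the boundaries have $\mu$-measure zero. Fix such a $\delta$.

Call square $k$ *light* if the disk of radius $2\sqrt\delta$ around $\zeta_k$ has $\nu$-mass at most $\varepsilon/(20\log(1/\delta))$. The other squares have total mass at most $20\,\omega(3\sqrt\delta)\log(1/\delta)/\varepsilon$, which tends to zero with $\delta$.

Fix a light $k$ and consider $\sum_j\nu_j\log\max(|\zeta_j-\zeta_k|,\delta^{10})$. The squares with $|\zeta_j-\zeta_k|\le\sqrt\delta$ contribute at least $-\varepsilon/2$ to this sum, and contribute nonpositively to $U^\nu(\zeta_k)$. For $\lambda$ in any other square $j$, we have $\log|\zeta_j-\zeta_k|\ge\log|\lambda-\zeta_k|-\sqrt\delta$. So the sum is at least $\mathcal H(\mu)-\varepsilon/2-\sqrt\delta$. Restricting it to light squares loses an amount that tends to zero with $\delta$.

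Round the eigenvalues of $N_d$ to the grid, symmetrically under conjugation. Since $\nu\le\mu$, we can select $m_k=\nu_kd+o(d)$ copies of each light $\zeta_k$ with $\nu_k>0$, again symmetrically. These form $D$ and satisfy (2). Inequality (2) also implies $m=\Omega(d)$. ∎

## B Proof of Proposition 1

W.h.p., $\|g_t\|\le2$ for $t\le T$, and $\|w_t\|\le2\sqrt d(1+\log t)$ for all $t\ge1$. Put $L=\vartheta+1$.

### B.1 The closed loop is an Arnoldi iteration

In $\mathbb R^d\oplus\mathbb R^{T+1}$, let $\tilde x_t=(x_t,s_te_t)$ for $1\le t\le T+1$. Let $q_t$ be their Gram–Schmidt orthonormalization.

By the ridge regression formula, $\|\tilde x_t-\sum_{j<t}c_j\tilde x_j\|$ is minimized at $c_j=x_j^\top V_{t-1}^{-1}x_t/s_j^2$, and the minimum is $h_t$. These coefficients satisfy $\sum_jc_jy_j=\widehat A_{t-1}x_t$.

Define $We_t=w_{t+1}/s_t$ and $M(x,c)=(Ax+Wc,0)$. Then $M\tilde x_t=(y_t,0)$, so

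$$\tilde x_{t+1}=h_tMq_t+s_{t+1}(g_t,e_{t+1}).\tag{3}$$

Since $s_t\ge d^3$, we have $\|W\|_F=o(1)$. Set

$$\widetilde A=M-\sum_{t\text{ kick}}Mq_tq_t^\top+\frac1d\sum_{t\text{ not a kick}}(g_t,e_{t+1})q_t^\top .$$

At a kick, $\widetilde Aq_t=0$. At any other step, $\widetilde Aq_t=\tilde x_{t+1}/h_t$, which equals $(h_{t+1}/h_t)q_{t+1}$ plus a combination of $q_1,\dots,q_t$.

The last sum in $\widetilde A$ has Frobenius norm at most $3\sqrt T/d=o(1)$. Hence $\|\widetilde A\|\le L$, and $h_{t+1}\le Lh_t$ unless $t$ is a kick.

Since $s_{t+1}\ge s_t/d$, kicks are at least $\sqrt d$ steps apart, so there are $o(d)$ of them. Thus $p(\widetilde A)$ has bounded norm and differs from $p(A)\oplus0$ by a matrix of norm $o(1)$ plus a matrix of rank $o(d)$. Here we used $p(0)=0$. Weyl's inequalities give

$$\Lambda(p(\widetilde A))\le\Lambda(p(A))+o(d).$$

### B.2 Bounding the state

Fix $b\le T+1$. Let $a\le b$ be the last index that follows a kick, or $a=1$ if there is none. By (3) and the initialization, $h_a\le Ld^4+4s_{\max}=e^{o(d)}$.

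If $b-a<2\ell$, then $h_b\le L^{2\ell}h_a$. Otherwise, take the submatrix of $p(\widetilde A)$ with columns $q_a,\dots,q_{b-\ell}$ and rows $q_{a+\ell},\dots,q_b$. It is triangular, and its diagonal entries are $h_{i+\ell}/h_i$ because $p$ is monic. Therefore

$$e^{\Lambda(p(\widetilde A))}\ge\prod_{j=0}^{\ell-1}\frac{h_{b-j}}{h_{a+j}}\ge L^{-\ell^2}\Big(\frac{h_b}{h_a}\Big)^\ell .$$

In both cases $\log h_b\le\Lambda(p(A))/\ell+o(d)$. By (3), the same bound holds for $\log\|x_t\|$ whenever $t\le T+1$.

### B.3 The final controller

Let $z_t=x_t/s_t$. By (3), $\|z_t\|\le Ld+2$. Given $w_t$ and the history before $g_{t-1}$ is drawn, $z_t$ is a fixed vector plus $g_{t-1}$.

Fix a unit vector $v$. Each event $|v^\top z_t|\ge1/(2\sqrt d)$ has conditional probability at least $0.6$. At least $T/2$ of them therefore occur, except with probability $e^{-\Omega(T)}$.

The sphere has a $d^{-2}$-net with at most $(3d^2)^d=e^{o(T)}$ points. A union bound gives $V_T\succeq(T/32d)I$ w.h.p. Since $\widehat A_T-A=(\sum_{t\le T}We_tz_t^\top-A)V_T^{-1}$,

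$$\|\widehat A_T-A\|\le\|W\|+32\vartheta d/T=o(1).$$

For $t>T$ we thus have $\|x_{t+1}\|\le\frac12\|x_t\|+\|w_{t+1}\|$. This gives the bound on $\mathcal P$. ∎

## C Proof of Proposition 2

If $\mathcal H=\mathcal H(\mu)$ is zero, the noise $w_1$ gives the claim. Otherwise let $\varepsilon<\min(\mathcal H/2,1/3)$. We prove the claim with $\varepsilon$ multiplied by a constant that depends only on $\mu$, which suffices.

Parameters are chosen in this order: a small $\delta$ from Lemma 2, then a small $\gamma$, then a large $\kappa_0$. Finally $d\to\infty$. Constants $C$ depend only on $\mu$ and $\varepsilon$, while $C_\delta$ may also depend on $\delta$.

### C.1 The hard instance

Take $D$ and $m$ from Lemma 2, and set

$$\eta_0=\delta^7,\quad J=\lceil\delta^{-40}\rceil,\quad n=\lfloor(1-\varepsilon)m/J\rfloor,\quad T=Jn,\quad b=\lfloor\gamma^3m\rfloor.$$

Let $\mathcal W\subset\mathbb R^m$ be the span of the last $b$ coordinates. Write $\bar v$ for the projection of $v$ onto $\mathcal W^\perp$.

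Let $G$ be $m\times m$ with i.i.d. $\mathcal N(0,1/m)$ entries. Let $\Xi$ have independent entries of the same law in the block that maps $\mathcal W^\perp$ to $\mathcal W$, and zeros elsewhere. Put

$$M=D+\eta_0G,\qquad S=I+\kappa_0\Xi,\qquad A=S^{-1}MS\oplus D'.$$

We have $S^{-1}=I-\kappa_0\Xi$, and w.h.p. $\|G\|,\|\Xi\|\le3$. So for small $\delta$, w.h.p. $A\in\mathcal A_d((1+3\kappa_0)^2,\eta)$.

Reveal all noise and the policy's randomness at the start. From now on, $x_t$ denotes the first $m$ state coordinates, and $u_t$ denotes the first $m$ coordinates of $Bu_t+w_{t+1}$. The vector $x_1$ is independent of $(G,\Xi)$, and $\|\bar x_1\|\ge1$ w.h.p. The vectors $\xi_t=Sx_t$ satisfy

$$\xi_{t+1}=M\xi_t+u_t+\kappa_0\Xi u_t.$$

Let $\mathcal Q_t=\operatorname{span}(\xi_1,\dots,\xi_t)$, with orthogonal projection $\Pi_t$ and Gram–Schmidt basis $q_1,\dots,q_t$. Put $h_t=\operatorname{dist}(\xi_t,\mathcal Q_{t-1})$ and $\beta_t=h_{t+1}/h_t$.

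Let $\mathcal F_t$ also reveal $x_j$ and $\xi_j$ for $j\le t$. Equivalently, it reveals $\Xi\xi_j$ for $j\le t$, and $\eta_0G\xi_j+\kappa_0\Xi u_j$ for $j<t$. The input $u_t$ is $\mathcal F_t$-measurable.

The first $m-b$ rows of $G$ are thus observed on the vectors $\xi_j$. The last $b$ rows of $[G\ \ \Xi]$ are observed on

$$a_j=(\eta_0\xi_j,\kappa_0\bar u_j),\qquad c_j=(0,\bar\xi_j).$$

Define $s_t$ by $h_ts_t=\operatorname{dist}(a_t,\operatorname{span}(a_{<t},c_{\le t}))$. By (G1),

$$\beta_tq_{t+1}=\Pi_t^\perp(r_t+\eta_0g_t+s_tg_t'),\tag{4}$$

where $r_t$ is $\mathcal F_t$-measurable and $g_t=\overline{Gq_t}$. Given $\mathcal F_t$, the vectors $g_t\in\mathcal W^\perp$ and $g_t'\in\mathcal W$ are independent, with i.i.d. $\mathcal N(0,1/m)$ coordinates.

For $t\le T$, the space $(\mathcal Q_t+\mathcal W)^\perp$ has dimension at least $\varepsilon m/2$. Hence (G2) gives, w.h.p.,

$$\beta_t\ge\frac{\operatorname{dist}(\xi_{t+1},\mathcal Q_t+\mathcal W)}{h_t}\ge c_0:=\frac{\eta_0\sqrt\varepsilon}2.\tag{5}$$

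Let $\Omega_0$ be the event that $\|x_t\|\le e^{\mathcal Hd}$ for all $t\le T+1$. Outside $\Omega_0$ there is nothing to prove. All statements below hold on $\Omega_0$, up to an event of vanishing probability. In particular, $h_1\ge1$ and $h_t\le e^{2\mathcal Hd}$.

### C.2 The explored subspace is almost invariant

**Lemma 3.** *If $\kappa_0$ is a large enough constant, then $\|\Pi_t^\perp M\Pi_t\|_F\le\gamma\sqrt m$ for all $t\le T$.*

*Proof.* In this proof, $C'$ and $c'>0$ are constants independent of $\kappa_0$ and $d$. By (5),

$$\operatorname{vol}(\Pi_t^\perp|_{\mathcal W})=\prod_{j\le t}\operatorname{dist}(q_j,\mathcal Q_{j-1}+\mathcal W)\ge c_0^{t-1}/h_t\ge e^{-C'm}.$$

The arithmetic–geometric mean inequality gives $\|\Pi_t^\perp|_{\mathcal W}\|_F^2\ge be^{-2C'm/b}$. Apply (G2) to $g_t'$ in (4), after dividing by $s_t$. This yields $\beta_t\ge c's_t$, and hence

$$\prod_{j<t}s_j\le(c')^{-(t-1)}h_t/h_1\le e^{C'm}.\tag{6}$$

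Let $\Pi^\circ$ project onto $(\mathcal Q_t+\mathcal W)^\perp$, and let $Y=\Pi^\circ M[q_1\cdots q_{t-1}]$. For $j<t$ we have $\Pi^\circ u_j=-\Pi^\circ M\xi_j$. The component of $a_j$ orthogonal to $c_1,\dots,c_t$ is therefore $(\eta_0\xi_j,-\kappa_0\Pi^\circ M\xi_j)$.

Enlarging a subspace decreases distances to it. So $\prod_{j<t}h_js_j$ is at least the volume of these components, which means

$$\prod_{j<t}s_j\ge\det(\eta_0^2I+\kappa_0^2Y^\top Y)^{1/2}.$$

By (6), at most $C'm/\log\kappa_0$ singular values of $Y$ exceed $\kappa_0^{-1/2}$. Consequently,

$$\|\Pi_t^\perp M\Pi_t\|_F^2\le\|Y\|_F^2+(b+1)\|M\|^2\le\frac m{\kappa_0}+\Big(\frac{C'm}{\log\kappa_0}+b+1\Big)\|M\|^2.$$

This is at most $\gamma^2m$ for small $\gamma$ and large $\kappa_0$. ∎

Call a matrix *negligible* if its Frobenius norm is at most $C_\delta\gamma\sqrt m$. Write $Z\approx O(x)$ if $Z$ is a negligible matrix plus a matrix of operator norm at most $Cx$.

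Let $P_k$ be the orthogonal spectral projection of $D$ at $\zeta_k$. There are at most $C\delta^{-2}$ of these.

**Lemma 4.** *For all $t\le T$ and all $k$, we have $\Pi_t^\perp P_k\Pi_t\approx O(\delta^6)$ and $\Pi_tD\Pi_t^\perp\approx O(\delta^4)$.*

*Proof.* The closed disks of radius $\delta/3$ around the $\zeta_j$ are disjoint and contain the spectrum of $M$. On their boundaries, the resolvents of $D$ and $M$ have norm at most $6/\delta$. By the resolvent identity, the Riesz projection of $M$ for disk $k$ is within $C\eta_0/\delta=C\delta^6$ of $P_k$.

By Runge's theorem, a polynomial $f_k$ independent of $d$ approximates the indicator of disk $k$ within $\delta^9$ on the union of the disks. Cauchy's formula then gives $\|f_k(M)-P_k\|\le C\delta^6$.

By induction, $\|\Pi_t^\perp M^j\Pi_t\|_F\le j\|M\|^{j-1}\|\Pi_t^\perp M\Pi_t\|_F$. So $\Pi_t^\perp f_k(M)\Pi_t$ is negligible, which proves the first claim. The second follows from $\Pi_tD\Pi_t^\perp=\sum_k\zeta_k(\Pi_t^\perp P_k\Pi_t)^*$. ∎

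### C.3 Growth in one window

Split $\{1,\dots,T\}$ into $J$ windows of length $n$. Fix a window $\mathcal I=\{t+1,\dots,t+n\}$ and an eigenvalue $\zeta=\zeta_k$. Define

$$Q=[q_j]_{j\in\mathcal I},\qquad\Gamma=[g_j]_{j\in\mathcal I},\qquad\Phi=\Pi_t^\perp P_k\Pi_t^\perp,\qquad a=\operatorname{tr}\Phi/m,$$
$$H=Q^\top(M-\zeta)Q,\qquad K=\Gamma^\top\Phi Q.$$

We show that $KH$ is nearly a multiple of the identity, and that $K$ is close to a matrix whose determinant is set by the $\beta_j$. Write $|Z|_n=\|Z\|_F/\sqrt n$. Choose $\gamma\le\delta^{20}$ so small that the negligible matrices below have $|Z|_n\le\delta^{20}$. The estimates hold simultaneously for all windows and all $k$.

**Step 1: the entries of $K$.** For $j\in\mathcal I$, consider the real and imaginary parts of $\Phi q_l$ for $l\le j$ and of $\Phi g_l$ for $l<j$, with $l\in\mathcal I$. They span an $\mathcal F_j$-measurable space of dimension at most $4n$. By (G2), the projection of $g_j$ onto it has squared norm at most $5n/m$. Since $\|\Gamma\|\le3$,

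$$\sum_{l\le j}|K_{jl}|^2+\sum_{l<j}|g_j^\top\Phi g_l|^2\le Cn/m\le C\delta^{40}.$$

Also $g_j^\top\Phi g_j=a+O(b/m)+o(1)$. As $\Gamma^\top\Phi\Gamma$ is Hermitian,

$$|\Gamma^\top\Phi\Gamma-aI|_n\le C\delta^{20}.\tag{7}$$

Next put $v_j=\Pi_j^\perp(r_j+s_jg_j')$. Equation (4) gives

$$\beta_jK_{j,j+1}=g_j^\top\Phi v_j+\eta_0\,g_j^\top\Phi\Pi_j^\perp g_j.$$

By (4) and (5), both $\|v_j\|$ and $\eta_0$ are at most $C\beta_j$. The matrix $\Phi\Pi_j^\perp-\Phi$ has rank at most $n$ and norm at most one. So (G2) gives

$$|K_{j,j+1}-\eta_0a/\beta_j|\le C(n+b)/m+o(1).$$

Form $K^\circ$ from $K$ by setting the entries on and below the diagonal to zero and the superdiagonal to $\eta_0a/\beta_j$. Then set the lower left corner to $\eta_0a/\beta_{t+n}$. The estimates above and expansion along the first column give

$$|K-K^\circ|_n\le C\delta^{20},\qquad|\det K^\circ|=(\eta_0a)^n\prod_{j\in\mathcal I}\beta_j^{-1}.\tag{8}$$

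**Step 2: the product $KH$.** We have

$$(M-\zeta)Q=QH+\Pi_tMQ+\Pi_{t+n}^\perp MQ,\tag{9}$$

and the last term is negligible by Lemma 3. Since $P_k(D-\zeta)=0$, Lemma 4 gives

$$\Phi(D-\zeta)Q=-(\Pi_t^\perp P_k\Pi_t)(\Pi_tD\Pi_t^\perp)Q\approx O(\delta^{10}).$$

The matrix $GQ-\Gamma$ has rank at most $b$ and norm at most $3$, so it is negligible. Multiply (9) by $\Gamma^\top\Phi$, and use $\Phi\Pi_t=0$ and (7). This yields

$$|KH-\eta_0aI|_n\le C\delta^{10}.\tag{10}$$

Equation (9) and Lemma 4 also give

$$|(D-\zeta)Q-QH|_n\le C\delta^4.\tag{11}$$

### C.4 Multiplying the windows

Since $\sum_k\operatorname{tr}(P_k\Pi_T^\perp)=m-T\ge\varepsilon m$, some $k$ has $\operatorname{tr}(P_k\Pi_T^\perp)\ge\delta^2m/C$. Fix this $k$. In every window we then have $a\ge\delta^2/C$, so $\eta_0a\ge\delta^9/C$.

Let $H^\circ$ have the singular vectors of $H$ and the singular values $(\sigma_i(H)^2+\delta^{20})^{1/2}$. Then $\|H^\circ-H\|\le\delta^{10}$. By (8) and (10),

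$$|K^\circ H^\circ|_n\le\eta_0a(1+C\delta).$$

Every $n\times n$ matrix satisfies $|\det Z|\le|Z|_n^n$. Together with (8), this gives

$$\sum_{j\in\mathcal I}\log\beta_j\ge\tfrac12\log\det(H^*H+\delta^{20}I)-C\delta n.\tag{12}$$

Let $\varphi(x)=\frac12\log x$ for $x\ge\delta^2$, and interpolate linearly to $\varphi(0)=\log\delta^{10}$. The function $\varphi$ is concave, has Lipschitz constant $9\delta^{-2}\log(1/\delta)$, and lies below $\frac12\log(x+\delta^{20})$.

Put $Z=(D-\zeta)^*(D-\zeta)$. By (11), $|H^*H-Q^\top ZQ|_n\le C\delta^4$. The Hoffman–Wielandt inequality, followed by Jensen's inequality in an eigenbasis of $Q^\top ZQ$, gives

$$\operatorname{tr}\varphi(H^*H)\ge\operatorname{tr}\varphi(Q^\top ZQ)-C\delta n\ge\operatorname{tr}\big(Q^\top\varphi(Z)Q\big)-C\delta n.$$

Insert this in (12) and sum over the windows:

$$\log\frac{h_{T+1}}{h_1}\ge\operatorname{tr}\big(\Pi_T\varphi(Z)\big)-C\delta m\ge\operatorname{tr}\varphi(Z)-2\varepsilon m\log(2\rho+2)-C\delta m.$$

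The trace of $\varphi(Z)$ is the left side of (2), so it is at least $(\mathcal H-\varepsilon)d$. Take $\delta\le\varepsilon/C$. Since $h_1\ge1$ and $\|x_{T+1}\|\ge h_{T+1}/\|S\|$, the claim follows. ∎

## D Proof of Proposition 3

Put $\bar w_t=w_t/(sr^t)$. For $t<T$, the normalized state satisfies $\bar x_{t+1}=(A/r)\bar x_t+B\bar u_t+\bar w_{t+1}$. This system is exponentially stable, uniformly in $d$. W.h.p., therefore, $\|\bar x_t\|\le d$ for all $t\le T$. Because of the pauses, also $\|\bar x_{i\ell}\|\le e^{-cd^{1/4}}$ at every block boundary, for a constant $c>0$.

**Excitation** We use the net argument of Litvak et al. (2005). Let $\varsigma=d^{-4/\varepsilon}$ and fix a unit vector $v$. At least $(1+\varepsilon/2)d$ steps have a random input. At each of them, $v^\top\bar x_{t+1}$ is conditionally Gaussian with variance at least $\kappa^{-2}$. Hence

$$\mathbb P\Big(\max_{t<T}|v^\top\bar x_t|\le2\varsigma\Big)\le(2\kappa\varsigma)^{(1+\varepsilon/2)d}.$$

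The sphere has a $(\varsigma/d)$-net with at most $(3d/\varsigma)^d$ points. A union bound gives $\sigma_d(X)\ge\varsigma$ w.h.p.

**Feasibility** Define a linear map by

$$\mathcal L(c_0,\dots,c_{2\ell-1})=(Xc_j-X_+c_{j-1})_{j=0}^{2\ell},\qquad c_{-1}=c_{2\ell}=0.$$

Suppose $i\ell\le t<(i+1)\ell$. Consider the target sequence that equals $\bar x_t$ at position $j$ and zero elsewhere.

- If $j\le\ell$, replay the block forward: take $c_{j+a}=e_{t+a}$ for $0\le a<(i+1)\ell-t$.
- If $j>\ell$, replay its beginning: take $c_{j-a}=-e_{t-a}$ for $1\le a\le t-i\ell$.

Set the other coefficients to zero. In both cases the terms telescope, and $\mathcal Lc$ differs from the target by a single boundary state.

Any $x\in\mathbb R^d$ is a combination of the $\bar x_t$ whose coefficients have $\ell_1$ norm at most $\sqrt T\|x\|/\varsigma$. Choosing these coefficients by the pseudoinverse of $X$ gives a linear map $\mathcal L^\circ$ with

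$$\|\mathcal L^\circ\|\le\ell\sqrt T/\varsigma,\qquad\|\mathcal L\mathcal L^\circ-I\|\le e^{-cd^{1/4}}\sqrt T/\varsigma\le\tfrac12.$$

Here sequences carry the sum of the Euclidean norms of their terms. So $\mathcal L$ has a right inverse of polynomial norm. The equations in step 4 are therefore solvable, with $\sum_j\|G_j\|\le\operatorname{poly}(d)$.

**Stability** Let $W=[\bar w_1\cdots\bar w_T]$. Since $X_+=(A/r)X+BU+W$,

$$A\Phi^x_j+B\Phi^u_j=\Phi^x_{j+1}-r^{j+1}WG_j.$$

For $t\ge T$ we have $x_t=\sum_{j\ge0}\Phi^x_j\hat w_{t-j}$. It follows that

$$\hat w_{t+1}=w_{t+1}-\sum_{j<2\ell}r^{j+1}WG_j\hat w_{t-j}.$$

The norms of these coefficients sum to at most $r^{2\ell}\operatorname{poly}(d)/s\le1/2$. By induction, $\|\hat w_t\|\le\max(\|x_T\|,2\max_{j\le t}\|w_j\|)$.

Finally, $\sum_j\|\Phi_j^x\|=e^{o(d)}$, and $\|x_t\|\le dsr^T$ for $t\le T$. This gives the bound on $\mathcal P$. ∎

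## E Proof of Proposition 4

Again it suffices to prove the claim with $\varepsilon$ multiplied by a constant that depends only on $\mu$. We may assume that $\varepsilon$ and $\eta$ are small.

### E.1 The hard instance

Choose $\zeta\in\operatorname{supp}\mu$ with $|\zeta|=\rho$. Every neighborhood of $\zeta$ has positive mass. Hence, for some $\alpha\in(0,\varepsilon)$, we can move $2n$ eigenvalues of $N_d$ to $\zeta$ and its conjugate, where $n=\lfloor\alpha d\rfloor$, by a perturbation of norm at most $\eta/2$.

After an orthogonal change of basis, the resulting matrix is $D\oplus\zeta I$ on $\mathbb R^m\times\mathbb C^n$, with $m=d-2n$. Write the state as $x=(x',x'')$ and the noise as $w=(w',w'')$.

Let $G_1\in\mathbb R^{m\times m}$, $G_2\in\mathbb R^{m\times2d}$, $\Xi\in\mathbb C^{n\times m}$ and $\Xi'\in\mathbb C^{n\times2d}$ have independent $\mathcal N(0,1/d)$ real coordinates. With $\eta_0=\eta/6$, put

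$$S=\begin{pmatrix}I&0\\\kappa_0\Xi&I\end{pmatrix},\qquad A=S^{-1}\begin{pmatrix}D+\eta_0G_1&0\\0&\zeta I\end{pmatrix}S,\qquad B=S^{-1}\begin{pmatrix}G_2\\\Xi'\end{pmatrix}.$$

By (G3), w.h.p. $(A,B)$ lies in the class, for a $\kappa$ that depends only on $\kappa_0$.

Let $T=m-\lceil\varepsilon d\rceil$. The vector $y_t=x_t''+\kappa_0\Xi x_t'$ satisfies

$$y_T=\zeta^{T-1}(a+\Xi'U),\tag{13}$$

where

$$U=\sum_{t<T}\zeta^{-t}u_t,\qquad a'=\sum_{t<T}\zeta^{-t}w'_{t+1},\qquad a=\sum_{t<T}\zeta^{-t}w''_{t+1}+\kappa_0\Xi a'.$$

Since $a$ contains the independent term $w_1''$, we have $\|a\|\ge1$ w.h.p. We show that no policy can cancel $a$ accurately.

### E.2 The policy learns little about $\Xi'$

Let $F=[D+\eta_0G_1\ \ G_2]$ and $\Theta=[\Xi\ \ \Xi']$. For $z=(x',u)$, define

$$fz=\zeta x'-Fz,\qquad\mathcal Rz=(\kappa_0fz,u).$$

With $z_t=(x_t',u_t)$, the dynamics read

$$x'_{t+1}=Fz_t+w'_{t+1},\qquad x''_{t+1}=\zeta x_t''+\Theta\mathcal Rz_t+w''_{t+1}.$$

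Orthonormalize $z_0,z_1,\dots$ to obtain $q_0,q_1,\dots$. If $z_t$ adds no new direction, let $q_t$ be any new orthogonal unit vector.

Let $\mathcal F_t$ reveal all noise, the policy's randomness, $\Xi a'$, and the pairs $(Fq_j,\Theta\mathcal Rq_j)$ for $j<t$. Then $x_t$ and $u_t$ are $\mathcal F_t$-measurable.

In $\mathbb C^{m+2d}$, let $\Pi_t$ project onto the span of $(a',0)$ and the $\mathcal Rq_j$ with $j<t$. Let $\Pi_{\rm in}$ project onto the last $2d$ coordinates.

**Lemma 5.** *For every $\gamma>0$ there is $\kappa_0$ such that w.h.p. $\operatorname{tr}(\Pi_{\rm in}\Pi_t)\le\gamma d$ for all $t\le T$.*

*Proof.* By (G1), given $\mathcal F_t$, the vector $Fq_t$ is Gaussian with covariance a multiple of the identity, at least $\eta_0^2I/d$. The earlier vectors $fq_j$ span a subspace of $\mathbb C^m$ of codimension at least $\varepsilon d$. By (G2), w.h.p. each $fq_t$ is at distance at least $\eta_0\sqrt\varepsilon/2$ from that subspace.

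Thus $[fq_0\cdots fq_{T-1}]$ has volume at least $(\eta_0\sqrt\varepsilon/2)^T$ and norm bounded independently of $\kappa_0$. At most $Cd/\log\kappa_0$ of its singular values are below $\kappa_0^{-1/2}$, where $C$ does not depend on $\kappa_0$.

The range of $\Pi_T$ therefore contains a subspace of codimension at most $1+Cd/\log\kappa_0$ on which $\|\Pi_{\rm in}v\|\le\kappa_0^{-1/2}\|v\|$. Hence

$$\operatorname{tr}(\Pi_{\rm in}\Pi_t)\le\operatorname{tr}(\Pi_{\rm in}\Pi_T)\le1+\frac{Cd}{\log\kappa_0}+\frac d{\kappa_0}.\qquad∎$$

### E.3 The best cancellation improves slowly

Let $\sigma^2=2n/d$, which tends to $2\alpha$. For an arbitrary $v\in\mathbb C^{2d}$, put $Y_tv=\Theta\Pi_t(0,v)$ and

$$\mathcal E_t(v)=\|a+Y_tv\|^2+\sigma^2\|\Pi_t^\perp(0,v)\|^2.$$

By (G1), $\mathcal E_t(v)$ is the conditional mean of $\|a+\Xi'v\|^2$ given $\mathcal F_t$. Since $Y_0=0$, we have $\mathcal E_0(v)\ge\|a\|^2$.

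**Lemma 6.** *If $\gamma$ is small enough, then w.h.p. $\mathcal E_{t+1}(v)\ge e^{-\varepsilon}\mathcal E_t(v)$ for all $t<T$ and all $v$.*

*Proof.* Almost surely $\Pi_{t+1}=\Pi_t+\psi\psi^*$ for a unit vector $\psi$. By (G1), $g=\Theta\psi$ is a complex Gaussian vector, independent of $\mathcal F_t$, with $\mathbb E\|g\|^2=\sigma^2$. With $c=\psi^*(0,v)$,

$$\mathcal E_{t+1}(v)=\mathcal E_t(v)+2\operatorname{Re}\big(\bar c\,g^*(a+Y_tv)\big)+(\|g\|^2-\sigma^2)|c|^2.\tag{14}$$

We have $\sigma^2|c|^2\le\mathcal E_t(v)$. By (G2), the last term is therefore $o(1)\mathcal E_t(v)$.

To bound the cross term, let $\mathcal U\subset\mathbb C^{2d}$ be spanned by the eigenvectors of $\Pi_{\rm in}\Pi_t\Pi_{\rm in}$ with eigenvalue above $1/2$. By Lemma 5, $\dim\mathcal U\le2\gamma d$. The component $v_2$ of $v$ orthogonal to $\mathcal U$ satisfies $\|v_2\|^2\le2\mathcal E_t(v)/\sigma^2$.

Let $P$ project onto the span of $a$ and $Y_t\mathcal U$. Then

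$$g^*(a+Y_tv)=(Pg)^*(a+Y_tv)+(Y_t^*P^\perp g)^*v_2.$$

By (G3), $\|\Theta\|\le6$. Hence $\|Y_t\|\le6$, and Lemma 5 gives $\|Y_t\|_F^2\le36\gamma d$. Both $P$ and $Y_t$ are $\mathcal F_t$-measurable, so (G2) gives

$$\|Pg\|^2\le5\gamma,\qquad\|Y_t^*P^\perp g\|^2\le73\gamma.$$

These two bounds do not involve $v$. They imply $|g^*(a+Y_tv)|\le15\sqrt{\gamma\,\mathcal E_t(v)}/\sigma$ for all $v$. By (14),

$$\mathcal E_{t+1}(v)\ge\big(1-30\sqrt\gamma/\sigma^2-o(1)\big)\,\mathcal E_t(v).$$

The factor is at least $e^{-\varepsilon}$ for small $\gamma$. ∎

Lemma 6 holds for all $v$ at once, so it applies to the $\mathcal F_T$-measurable vector $U$. It gives $\mathcal E_T(U)\ge e^{-\varepsilon T}$ w.h.p.

Given $\mathcal F_T$, the vector $a+\Xi'U$ is Gaussian with isotropic covariance and second moment $\mathcal E_T(U)$. By (G2), after rescaling, its squared norm is at least $\mathcal E_T(U)/2$ w.h.p. Equation (13) then gives

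$$\|x_T\|\ge\frac{\|y_T\|}{\|S\|}\ge\frac{\rho^{T-1}e^{-\varepsilon T/2}}{2\|S\|}.$$

Since $(1-4\varepsilon)d\le T\le d$, this proves Proposition 4. ∎
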